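# How fast do Exponential Weights Algorithms converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The players of a finite game use exponential weights with constant learning rates and observe each other's realized actions. D'Andrea, Gensbittel and Renault showed that the mixed profile $p^t$ can only converge to a Nash Equilibrium with Equalizing Payoffs. We ask how fast it can converge, and we find a gap. Almost surely, either the convergence is exponential, or the limit has $d\ge3$ unused actions tied with the equilibrium actions and the convergence is no faster than $t^{-(d-2)/(d-1)}$, up to a logarithmic factor. This exponent is optimal for every $d$. In a family of cyclic games we compute the rate exactly, and every smaller positive exponent occurs for some learning rate. In the three-player game of this family, from any interior initial condition, $p^t$ converges almost surely if the learning rate is at most $0.48$, and almost surely fails to converge if it is at least $4$.

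**Keywords:** Exponential Weights Algorithms, Rate of Convergence, Non-Strict Equilibria.

## 1 Introduction

**Motivation:** D'Andrea, Gensbittel and Renault [5] study the Markov chain generated by players who run exponential weights (EW) with constant learning rates against the realized actions of their opponents. They prove that its limit, when there is one, is a Nash Equilibrium with Equalizing Payoffs (NEEP). In generic games these are the strict equilibria, which are approached exponentially fast. The notion matters in games with payoff ties, such as voting games, auctions and normal forms of extensive games.

Suppose that the limit gives probability zero to an action that does exactly as well as the equilibrium actions. This action can only lose weight when another player deviates, and deviations become rarer as the process converges. A mean-field computation suggests an equation of the form $\dot x=-x^2$, hence the rate $1/t$. Which rates really occur? We show that $1/t$ never does, and that the best possible exponent is determined by the number of ties.

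**Related literature:** Strict equilibria are well understood. Their stability under regularized learning is studied in [9], and rates of convergence to them are given in [11] in continuous time and in [10] in discrete time. For deterministic mirror descent, Azizian, Iutzeler, Malick and Mertikopoulos [1] treat boundary solutions under a second-order condition. With the entropic regularizer they obtain a geometric rate along sharp directions and a rate $1/t$ in general, attained in a one-dimensional example. These results do not cover convergence to a non-strict equilibrium with sampled actions.

The chain itself is studied in [2] for zero-sum games and in [5] for general games. Section 4 of [5] gives a $2\times2$ game with a non-strict pure equilibrium that is almost surely not the limit. The first open question of [5] asks whether such an equilibrium can ever be a limit, and whether every limit has maximal support among NEEP. Our examples answer both parts.

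Several of our tools come from elsewhere. Lemma 2 is a discrete relative of the volume preservation of replicator dynamics, used in [7, 8] to prove instability. In Section 4 we use Rubin's exponential clocks [6], and the random series that appear are the Poissonian exponential functionals of [3]. Play in our cyclic games passes through geometrically growing rounds, as in Shapley's example [12]. Growth processes with log-linear rates on a cycle are studied in [4], where each site also reinforces itself. The absence of self-reinforcement is what drives our results.

**Our contribution:** Section 2 recalls the model. In Section 3 we prove the gap theorem, for all finite games, all learning rates and all limits, pure or mixed. We also give a game where convergence is almost sure but logarithmically slow. In Section 4 we compute the exponent of convergence in cyclic games and deduce that the gap theorem is sharp. In Section 5 we show that convergence itself can depend on the learning rate, with an exact criterion. Section 6 lists open questions. Technical proofs are in the Appendix.

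## 2 Model

Fix a finite game with players $i\in N$, disjoint action sets $A_i$, and payoffs $u_i$ extended multilinearly to $\Delta=\prod_i\Delta(A_i)$. Player $i$ has a learning rate $\eta_i>0$. The initial profile $p^0$ is always interior. At stage $t$ the profile $a^t$ is drawn from the product distribution $p^t$, and
$$p_i^{t+1}(b)\ \propto\ p_i^t(b)\exp\big(\eta_iu_i(b,a^t_{-i})\big),\qquad b\in A_i .$$

**Notations:** $\mathcal F_t$ is generated by $a^0,\dots,a^{t-1}$, and $\|\cdot\|$ is any norm. Given $p\in\Delta$, we write $S_i$ for the support of $p_i$ and $S_{-i}=\prod_{j\ne i}S_j$.

**Definition 1** ([5]). A Nash equilibrium $p$ is a *NEEP* if $u_i(a,a_{-i})=u_i(p_i,a_{-i})$ for all $i$, all $a\in S_i$ and all $a_{-i}\in S_{-i}$.

**Definition 2.** A *tie* at a NEEP $p$ is an action $b\in A_i\setminus S_i$ such that $u_i(b,a_{-i})=u_i(p_i,a_{-i})$ for all $a_{-i}\in S_{-i}$. The total number of ties is denoted by $d(p)$.

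At a pure equilibrium, the ties are the alternative best replies. An equilibrium is *quasi-strict* if every pure best reply is in the support.

We use four known facts. The last three are classical [13].

- **(F1)** Almost surely, if $(p^t)$ converges then its limit is a NEEP [5, Section 4].
- **(F2)** If $B_t\in\mathcal F_{t+1}$, then almost surely the series $\sum\mathbf 1_{B_t}$ and $\sum\mathbb P(B_t|\mathcal F_t)$ either both converge, or both diverge with equivalent partial sums.
- **(F3)** An event $B$ determined by the play occurs almost surely on $\{\limsup_t\mathbb P(B|\mathcal F_t)>0\}$.
- **(F4)** A submartingale with bounded increments almost surely does not tend to $-\infty$.

## 3 A Gap Theorem

Two lemmas prepare the main result. The first is proved in the Appendix.

**Lemma 1.** *Almost surely, if $p^t\to p$, then:*

*a) for large $t$, the conditional distribution $p_i^t(\cdot\,|S_i)$ equals $p_i$;*

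*b) the probability of an action that is not a best reply to $p$ decays exponentially;*

*c) every action outside the support of $p$ that is played infinitely often is a tie.*

The second lemma captures a basic feature of EW: playing an action has no effect on its own weight.

**Lemma 2.** *Let $w_1,\dots,w_k$ be positive functions on $\mathbb N^k$, where $w_b(m)$ does not depend on $m_b$, and let $w=\sum_bw_b$. Consider the chain started at $0$ that moves from $m$ to $m+e_b$ with probability $w_b(m)/(1+w(m))$, and otherwise stays at $m$. It visits $m$ with probability at most $w(m)/w(0)$, and the expected time it spends there is at most $(1+w(m))/w(0)$.*

*Proof.* Write the probability of visiting $m$ as $g(m)w(m)$. For $m\neq0$,
$$g(m)w(m)=\sum_{b:\,m_b\ge1}g(m-e_b)\,w_b(m-e_b)=\sum_{b:\,m_b\ge1}g(m-e_b)\,w_b(m).$$
By induction, $g\le g(0)=1/w(0)$. The mean holding time at $m$ is $(1+w(m))/w(m)$. ∎

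**Theorem 1.** *Almost surely, if $(p^t)$ converges to $p$, then one of the following holds.*

*a) $p$ is quasi-strict, and $\|p^t-p\|=O(e^{-ct})$ for some $c>0$.*

*b) $d=d(p)$ is at least $3$, and*
$$\limsup_{t\to\infty}\ t^{\frac{d-2}{d-1}}(\log t)^2\,\|p^t-p\|=+\infty .$$

*Proof.* **Reduction.** Let $D$ be the set of actions outside the support of $p$ that are played infinitely often, and let $k=|D|$. By Lemma 1, $D$ consists of ties. Moreover, from some stage $t_0$ on, only actions of $D\cup\bigcup_iS_i$ are played and $p_i^t(\cdot|S_i)=p_i$ for all $i$.

There are countably many choices for $t_0$, the history before $t_0$, the supports and $D$, and these data determine $p$. Fix them, with $p$ a NEEP and $D$ a set of ties. Condition on the history and restart time at $t_0$. Let $\Omega_0$ be the event that the two properties above hold at every stage.

For $b\in A_i\setminus S_i$, put $w_b^t=p_i^t(b)/p_i^t(S_i)$ and $y_b^t=\log w_b^t$. On $\Omega_0$, all actions in $S_i$ earn the same payoff at every stage, so
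$$y_b^{t+1}=y_b^t+\eta_i\big(u_i(b,a^t_{-i})-u_i(p_i,a^t_{-i})\big).\tag{1}$$

Let $\mathbb Q$ be the law of the following process. Independently, each player $i$ chooses an action with weight $p_i(a)$ on $a\in S_i$ and weight $w_b$ on $b\in D\cap A_i$. Then $y$ is updated by (1). Along histories compatible with $\Omega_0$, this is the true transition conditioned on avoiding the remaining actions. Hence $\mathbb P(\Omega_0\cap\cdot)\le\mathbb Q$, and it suffices to exclude events under $\mathbb Q$.

Say that $b\in D$ *fires* when it is played. Since $b$ is a tie, $y_b$ moves only when an action of another player fires. Let $\Omega_1$ be the event that every $b\in D$ fires infinitely often and satisfies $y_b^t\to-\infty$.

**Case $k=0$.** Under $\mathbb Q$ the profiles are i.i.d. with law $p$. If $b$ is an unused best reply, $y_b$ is a centered random walk and cannot tend to $-\infty$. So the limit is quasi-strict, and Lemma 1 gives a).

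**Case $k\in\{1,2\}$.** We show that $\mathbb Q(\Omega_1)=0$. If $D$ belongs to one player, the $y_b$ with $b\in D$ are constant. So let $D=\{b,c\}$, with different owners.

The jumps of $y_c$ at the successive firings of $b$ depend only on the actions of the remaining players. They are therefore the steps of a random walk $(R_j)$ with $R_0=0$. By (F4) we may assume that their mean is negative, and similarly for $y_b$.

Consider a stage with $y_c\le y_b\le0$. Until $c$ fires, $w_b$ is constant. The probability that $b$ fires strictly before $c$ is
$$\frac{w_b}{w_b+w_c+w_bw_c}\ge\frac1{1+2w_c/w_b}.$$
So $c$ never fires again with probability at least $\mathbb E\prod_{j\ge0}(1+2e^{R_j})^{-1}>0$. This bound does not depend on the state, and a symmetric bound holds when $y_b\le y_c\le0$. By (F3), almost surely on $\Omega_1$ one of the two actions stops firing. Thus $\mathbb Q(\Omega_1)=0$.

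**Case $k\ge3$.** Let $w=\sum_{b\in D}w_b$ and
$$F=\Omega_1\cap\Big\{w^t=O\big(t^{-\frac{k-2}{k-1}}(\log t)^{-2}\big)\Big\}.$$
As $k\le d(p)$, statement b) follows if $\mathbb Q(F)=0$.

On $F$ we have $\sum_t(w^t)^2<\infty$. By (F2), only finitely many stages have more than one firing. Restarting as in the reduction, we may replace $\mathbb Q$ by the law $\mathbb Q'$ in which each stage is conditioned to have at most one firing. Under $\mathbb Q'$, action $b$ fires with probability $w_b/(1+w)$. The vector $(y_c)_{c\in D}$ then jumps by an independent copy of a bounded random vector $\xi_b$ with $\xi_b(b)=0$. By (F4), we may assume that for each $c$ there is $b(c)$ with $\mathbb E\,\xi_{b(c)}(c)\ne0$.

For each $b$, draw in advance the jumps to be used at its successive firings. Given these, $y$ is a function of the vector $m\in\mathbb N^D$ of numbers of firings, and Lemma 2 applies. For $n=2^j$, define
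$$A_n=\{m:|m|_1<n,\ w(m)<n^{-k-1}\},\qquad B_n=\{m:|m|_1<n,\ n^{-k-1}\le w(m)\le1\}.$$
By Lemma 2, $A_n$ is visited with probability $O(1/n)$.

If $m\in B_n$, then some $y_c(m)$ lies in $[-(k+1)\log n-\log k,\,0]$. Fix $c$ and all coordinates of $m$ except $m_{b(c)}$. As a function of this last coordinate, $y_c$ is a random walk with bounded steps and nonzero mean. It visits the interval $O(\log n)$ times in expectation, whatever its starting point. Hence $\mathbb E|B_n|=O(n^{k-1}\log n)$. By Lemma 2, the expected time spent in $B_n$ obeys the same bound.

By Markov's inequality and Borel–Cantelli, almost surely for large $j$, the set $A_n$ is not visited and at most $n^{k-1}j^3$ stages are spent in $B_n$. On $F$, only finitely many stages have $w>1$. So on $F$, the number $T_n\ge n$ of stages needed for $n$ firings satisfies
$$T_n=O(n^{k-1}\log^3n).$$
On the other hand, (F2) gives on $F$
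$$n=O\Big(\sum_{t<T_n}w^t\Big)=O\Big(\frac{T_n^{1/(k-1)}}{\log^2T_n}\Big)=O\big(n(\log n)^{\frac3{k-1}-2}\big)=o(n).$$
This is impossible, so $\mathbb Q'(F)=0$. ∎

**Corollary 1.** *Almost surely, if $p^t\to p$ with $\|p^t-p\|=O(1/t)$, then the convergence is exponential. In a $2\times2$ game, convergence is almost surely exponential whenever it occurs.*

The $2\times2$ example of [5] has two ties. With three, case b) does occur.

**Example 1.** Three players $i\in\mathbb Z/3\mathbb Z$ have actions $\{0,1\}$ and payoffs $u_i(a)=-a_ia_{i+1}$. Each $p_i^t(1)$ is non-increasing, so $(p^t)$ converges to some $p$ with all $p_i(1)<1$. In a Nash equilibrium at most one player uses action $1$. If player $i$ does, then action $1$ is an unused best reply of player $i+1$, and $d(p)\le2$. Theorem 1 excludes this. So for all learning rates and initial conditions, $(p^t)$ converges almost surely to the non-strict equilibrium $(0,0,0)$.

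Here the convergence is slower than any power of $t$, as we prove in the Appendix.

**Proposition 1.** *In Example 1, almost surely $\limsup_t(\log t)^3\|p^t-(0,0,0)\|=+\infty$.*

## 4 Exact Rates in Cyclic Games

For $d\ge3$, the game $\Gamma_d$ has players $i\in\mathbb Z/d\mathbb Z$, actions $\{0,1\}$, and payoffs
$$u_i(a)=a_i(a_{i-1}-2a_{i+1}).$$
We call action $0$ *neutral*.

For even $d$ there is a two-player version $\Gamma_d'$. Each player has a neutral action $*$. In addition, player 1 has the odd residues modulo $d$ as actions, and player 2 has the even ones. Action $i$ earns $1$ against $i-1$ and $-2$ against $i+1$, and all other payoffs are $0$. For instance, $\Gamma'_4$ is
$$\begin{array}{c|ccc} & * & 2 & 4\\ \hline * & (0,0)&(0,0)&(0,0)\\ 1&(0,0)&(-2,1)&(1,-2)\\ 3&(0,0)&(1,-2)&(-2,1)\end{array}$$

In both games the neutral profile $o$ is a Nash equilibrium with $d$ ties, indexed by $\mathbb Z/d\mathbb Z$. All players use the same rate $\eta$, and we put $q=e^{-\eta}$.

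Let $w_i=e^{\eta s_i}$ be the probability of tie $i$ divided by that of its owner's neutral action. We call $s_i$ the *score* of $i$. Each firing of $i$ adds $1$ to $s_{i+1}$ and subtracts $2$ from $s_{i-1}$. A stage is *active* if some tie fires. This has probability $Z/(1+Z)$, where
$$\max_iw_i\le Z\le\prod_i(1+w_i)-1 .$$
At the next active stage, $i$ fires alone with probability $w_i/Z$.

Let $E_m,E'_m$ be independent exponential variables of mean 1, and define
$$I=\sum_{m\ge0}q^mE_m,\qquad J=\sum_{m\ge0}q^{2m}E'_m,\qquad Y=\frac1\eta\log\frac IJ,\qquad X(\theta)=\theta+\lfloor Y-\theta\rfloor .$$
The key quantity is
$$\mu=\frac\eta d\sum_i\mathbb E\,X(\theta_i),\qquad\text{where }\theta_i=s_i^0-s_{i+1}^0 .$$
It depends on the scores only modulo 1, so it is constant along the play.

**Theorem 2.** *In $\Gamma_d$ and $\Gamma'_d$, if $\mu>0$, then with positive probability*
$$\|p^t-o\|=t^{-\alpha+o(1)},\qquad\text{where }\ \alpha=\frac{(d-2)\mu}{(d-2)\mu+\log2}.\tag{2}$$
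*For uniform $p^0$, every $\alpha\in\big(0,\frac{d-2}{d-1}\big)$ is obtained for some $\eta$.*

The mechanism is a relay. The tie with the highest score fires repeatedly and raises its successor, which then takes over and suppresses it. Each handover lowers $\log\|p^t-o\|$ by $\mu$ on average. The number of firings between two handovers doubles every $d-2$ handovers.

**Duels.** Suppose that only two ties may fire, one at a time, with probabilities proportional to $w_i$ and $w_{i+1}$. The *leader* $i$ starts at score $\ell$, and the *successor* $i+1$ starts at $\ell-G$. A score $\ell-x$ is said to have *depth* $x$.

When the successor is at depth $x$ and has fired $j$ times, the two probabilities are proportional to $q^{2j}$ and $q^x$, hence to $q^{-x}$ and $q^{-2j}$. Since $G-x$ is the number of firings of the leader, each tie can be driven by its own clock. Take independent mean 1 exponentials $(E_z)_{z\in G+\mathbb Z}$ and $(E'_m)_{m\ge0}$, and put
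$$U_x=\sum_{z>x}q^zE_z\quad(x\in G+\mathbb Z),\qquad V_j=\sum_{m<j}q^{2m}E'_m .$$
The leader brings the successor to depth $x<G$ at clock time $U_x-U_G$. The successor fires at clock times $V_1,V_2,\dots$, which increase to $J$. Define
$$X=\min\{x\in G+\mathbb Z:U_x\le J\}.$$
Since $U_x$ has the law of $q^{x+1}I$, the variable $X$ has the law of $X(G)$.

Lemmas 3 to 5 are proved in the Appendix.

**Lemma 3.** *We have $\mu\ge\log(e^{-\eta}+e^{-2\eta})$. For large $\eta$ we have $\mu<0$ for every $p^0$, and $\eta\ge4$ suffices when $d=3$. For uniform $p^0$, $\mu$ is continuous in $\eta$.*

**Lemma 4.** *For each integer $k\ge1$ there is an event $\mathcal R(k)$, determined by the clocks and of probability $1-O(kq^k)$, on which the following holds whenever $G\ge2k$. The duel opens with a run of firings of the leader, which brings the successor to a depth less than $k+1$. At its $k$-th firing the successor is at depth $X$, and $|X|<k+1$.*

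**The relay.** Number the ties so that $0$ has the highest score. Round $r\ge0$ is a duel between $r$ and $r+1$ (modulo $d$), with fresh clocks, stopped at the $k_r$-th firing of the successor. Here $k_r=K+\lceil\sqrt r\,\rceil$. All scores are updated at each firing.

Let $G_r$ be the initial depth of the successor in round $r$. Its class modulo 1 is deterministic, so the variables $X_r$ of the different rounds are independent. Fix $K\ge2$ so that $\mathcal R=\bigcap_r\mathcal R(k_r)$ has probability at least $3/4$. Define
$$\ell_0=s_0,\qquad\ell_{r+1}=\ell_r-X_r,\qquad\tau=\inf\{r:\ell_r\ge0\}.$$

A step of round $r$ has *cost*
$$\varepsilon=\min(w_r,w_{r+1})+2^d\,\frac{\max_{j\ne r,r+1}w_j}{w_r+w_{r+1}} .$$
Let $\mathcal E$ be the total cost of the steps taken before any score is nonnegative. At such a step, $Z\le(1+\varepsilon)(w_r+w_{r+1})$. Multiplying transition probabilities, we get, for any set $B$ of trajectories stopped at the first nonnegative score,
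$$\mathbb P(\text{the active stages follow a trajectory in }B)\ \ge\ \mathbb E_{\rm relay}\big[\mathbf 1_B\,e^{-\mathcal E}\big].\tag{3}$$

Call a state *prepared* if the smallest gap $L=\min_{j\ne0}(s_0-s_j)$ is at least $L_0$ and, when $d\ge4$, all the gaps are at most $3L$.

**Lemma 5.** *There are an integer $L_0$ and a constant $C$ such that, from any prepared state with $\ell_0<0$, the following holds on $\mathcal R$.*

*a) Round $r$ has $2^{r/(d-2)+o(r)}$ steps, during which $\max_js_j=\ell_r+O(k_r)$.*

*b) Some score becomes nonnegative if and only if $\tau<\infty$.*

*c) $\mathcal E\le C+C\sum_{r<\tau}e^{\eta\ell_r}$.*

We can now return to the EW process.

**Lemma 6.** *Fix $\eta$ and the scores modulo 1. There are $h<0$ and $c>0$ such that, from every prepared state with $\max_js_j\le h$:*

*a) if $\mu>0$, then (2) has probability at least $c$;*

*b) if $\mu\le0$, then with probability at least $c$ some score becomes nonnegative.*

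*Proof.* a) By the law of large numbers, $\eta\ell_r/r\to-\mu$. For $h$ negative enough, with probability at least $3/4$ we have $\eta\ell_r<-\mu r/2$ for all $r$. On the intersection of this event with $\mathcal R$, the cost $\mathcal E$ is bounded by a constant. By (3), with probability at least $c$ the active stages follow a relay that satisfies Lemma 5a) with $\eta\ell_r=-\mu r+o(r)$.

Given the sequence of profiles played at active stages, the waiting times are independent geometric variables. In round $r$ their means are $e^{\mu r+o(r)}$, and their variances are at most their squared means. By Chebyshev's inequality and Borel–Cantelli, round $r$ lasts $2^{r/(d-2)}e^{\mu r+o(r)}$ stages almost surely. For $t$ in round $r$ we therefore have
$$\log t=\Big(\mu+\frac{\log2}{d-2}\Big)r+o(r),\qquad\log\|p^t-o\|=-\mu r+o(r),$$
which gives (2).

b) For each $0\le\rho<d$, the sequence $(\ell_{\rho+jd})_j$ is a random walk whose step $\zeta$ is non-constant and has nonnegative mean. So $\tau<\infty$ almost surely. By Jensen's inequality, $\lambda=\mathbb E\min(e^{\eta\zeta},M)>1$ for some $M>1$.

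At a step taken from $\ell<0$, the bounded function $\min(e^{\eta\ell},M)$ gains at least $(\lambda-1)e^{\eta\ell}$ in expectation. Summing over the $d$ walks gives
$$\mathbb E\sum_{r<\tau}e^{\eta\ell_r}\le\frac{dM}{\lambda-1}.$$
So with probability at least $1/2$, the event $\mathcal R$ holds and $\mathcal E$ is bounded by a constant. We conclude with (3) and Lemma 5b). ∎

*Proof of Theorem 2.* Every finite sequence of firings has positive probability. If each $j$ fires $m_j$ times, then $s_j$ changes by $m_{j-1}-2m_{j+1}$. Let $v_0=1$ and $v_j=2$ for $j\ne0$. The positive rational numbers $m_{j+1}=\sum_{l\ge0}2^{-l-1}v_{j-2l}$ solve $m_{j-1}-2m_{j+1}=-v_j$. So the state $s^0-nv$ can be reached for arbitrarily large $n$. For large $n$ it is prepared and its scores are below $h$, so Lemma 6 applies.

For uniform $p^0$, Lemma 3 shows that $\mu$ takes every value in $(0,\log2)$. This gives the last assertion. ∎

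**Remark 1.** In $\Gamma'_4$, the profile where player 1 is uniform and player 2 plays $*$ is a NEEP whose support strictly contains that of $o$. So a limit need not have maximal support among NEEP. Together with Example 1, this settles the two questions of [5] recalled in the Introduction.

## 5 Convergence Depends on the Learning Rate

For $d=3$ we can determine the behavior almost surely.

The profile $o$ is the only Nash equilibrium of $\Gamma_3$. Indeed, in equilibrium $p_i(1)>0$ requires $p_{i-1}(1)\ge2p_{i+1}(1)$. This is impossible if two or three players use action 1. If only player $i$ uses it, then player $i+1$ has a profitable deviation.

One more lemma is needed, and it is proved in the Appendix.

**Lemma 7.** *In $\Gamma_3$, for every $h_0<0$, the probability of reaching $\{\max_js_j\le h_0\}$ is bounded below by a positive constant, uniformly in the initial state.*

**Theorem 3.** *Consider $\Gamma_3$ with any interior $p^0$.*

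*a) If $\mu>0$, then almost surely $\|p^t-o\|=t^{-\mu/(\mu+\log2)+o(1)}$. This is the case when $\eta\le0.48$.*

*b) If $\mu\le0$, then almost surely $(p^t)$ does not converge. This is the case when $\eta\ge4$.*

*Proof.* The numerical ranges follow from Lemma 3. Put $h_0=h-3L_0$, and consider a state whose highest score $s_i$ is at most $h_0$. If $s_i-s_{i+1}\ge2L_0$, let $i$ fire alone $L_0$ times. Otherwise, let it fire alone $3L_0$ times.

The resulting state is prepared, with leader $i$ in the first case and $i+1$ in the second, and its scores are at most $h$. Each of these steps has probability $w_i/Z\ge q^{3L_0}/7$. So Lemma 6 holds, with a smaller $c$, from every state with $\max_js_j\le h_0$.

If $\mu>0$, Lemma 7 shows that the conditional probability of (2) given $\mathcal F_t$ is bounded below. By (F3), (2) holds almost surely.

Let $\mu\le0$. By (F1), on the event of convergence all scores tend to $-\infty$. On this event, for every $T$, Lemma 6b) and (F3) show that almost surely some score is nonnegative after stage $T$. So the event has probability zero. ∎

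**Remark 2.** Suppose that the players of $\Gamma_3$ update with expected payoffs, starting from the uniform profile. The scores stay equal, and $w^{t+1}=w^t\exp(-\eta w^t/(1+w^t))$. Thus $w^t\sim1/(\eta t)$ for every $\eta$. From the same initial condition, sampling the actions either reduces the exponent to at most $1/2$ or destroys convergence.

## 6 Open questions

1. Can the exponent $(d-2)/(d-1)$ itself be attained? Theorem 2 only approaches it.
2. For uniform $p^0$, does $\mu$ change sign only once? This would give a single critical learning rate in $\Gamma_3$.
3. How slow can convergence be? Is there a function tending to zero that eventually bounds $\|p^t-p\|$ in every game, almost surely on the event of convergence?

## References

[1] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness. arXiv:2211.08043.

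[2] J. P. Bailey, S. G. Nagarajan, G. Piliouras. Stochastic multiplicative weights updates in zero-sum games. arXiv:2110.02134.

[3] J. Bertoin, P. Biane, M. Yor. Poissonian exponential functionals, $q$-series, $q$-integrals, and the moment problem for log-normal distributions. *Seminar on Stochastic Analysis, Random Fields and Applications IV*, 2004.

[4] M. Costa, M. Menshikov, V. Shcherbakov, M. Vachkovskaia. Localisation in a growth model with interaction. *Journal of Statistical Physics* 171, 2018.

[5] M. D'Andrea, F. Gensbittel, J. Renault. Games played by exponential weights algorithms. arXiv:2407.06676.

[6] B. Davis. Reinforced random walk. *Probability Theory and Related Fields* 84, 1990.

[7] I. Eshel, E. Akin. Coevolutionary instability of mixed Nash solutions. *Journal of Mathematical Biology* 18, 1983.

[8] L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, G. Piliouras. No-regret learning and mixed Nash equilibria: they do not mix. *NeurIPS*, 2020.

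[9] A. Giannou, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos. Survival of the strictest: stable and unstable equilibria under regularized learning with partial information. *COLT*, 2021.

[10] A. Giannou, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos. On the rate of convergence of regularized learning in games: from bandits and uncertainty to optimism and beyond. *NeurIPS*, 2021.

[11] P. Mertikopoulos, W. H. Sandholm. Learning in games via reinforcement and regularization. *Mathematics of Operations Research* 41, 2016.

[12] L. S. Shapley. Some topics in two-person games. *Advances in Game Theory*, 1964.

[13] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

## A Proofs

### A.1 Proof of Lemma 1

a) For $a,a'\in S_i$, the sequence $\log(p_i^t(a)/p_i^t(a'))$ converges, and its increments lie in a finite set. It is therefore eventually constant.

b) Fix $a\in S_i$ and $b\in A_i\setminus S_i$. Put $R_t=p_i^t(b)/p_i^t(a)$ and $\delta=\eta_i(u_i(b,\cdot)-u_i(a,\cdot))$. By (F2), the empirical distribution of play converges to $p$. So $t^{-1}\log R_t\to\mathbb E_p\delta$, which is negative if $b$ is not a best reply.

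c) By b) and (F2), it suffices to show that $\sum R_t<\infty$ when $b$ is a best reply but not a tie. In that case $\delta$ is centered and non-constant under $p$, so $\mathbb E_pe^\delta>1$. Hence there are $t_0$ and a rational $\epsilon>0$ such that, for all $t\ge t_0$,
$$R_t\le1\quad\text{and}\quad\mathbb E(R_{t+1}|\mathcal F_t)\ge(1+\epsilon)R_t .$$
For fixed $a,b,t_0,\epsilon$, let $\sigma\ge t_0$ be the first time at which this fails. Summing expected increments gives
$$\epsilon\,\mathbb E\sum_{t_0\le t<\sigma}R_t\le e^{\max|\delta|}.$$
So $\sum R_t<\infty$ almost surely on $\{\sigma=\infty\}$. A countable union concludes the proof. ∎

### A.2 Proof of Proposition 1

Let $y_i=\log(p_i(1)/p_i(0))$, and consider only the stages where some player fires, that is, plays 1. A firing of $i$ lowers $y_{i+2}$ by $\eta_{i+2}$ and changes nothing else. Say that a state has *type* $(i,g,g')$ if
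$$y_i\le0,\qquad y_{i+1}=y_i-g,\qquad y_{i+2}\le y_i-g' .$$

Start from such a state, with $g$ and $g'$ large. With probability $1-O(e^{-g/2}+e^{-g'})$, player $i$ first fires alone $\lceil e^{g/2}\rceil$ times. After this run, $y_{i+2}\le y_{i+1}-ce^{g/2}$ for a constant $c>0$. Then, with probability $1-O(g\exp(-ce^{g/2}))$, player $i+1$ fires $\lceil2g/\eta_i\rceil$ times before $i+2$ fires. The state now has type $(i+1,g_+,g)$ with $g_+\ge ce^{g/2}$.

If $g,g'\ge L$ with $L$ large, then with probability at least $1/2$ these phases repeat forever, with gaps $g_{r+1}\ge ce^{g_r/2}$. At the end of the opening run of phase $r+1$, we have $\log t\ge g_{r+1}/2$, while $\max_jy_j=-(1+o(1))g_r$. Along these times, $(\log t)^3\|p^t-(0,0,0)\|\to\infty$.

Finally, take any state with highest coordinate $y_i\le0$. Let $i$ fire alone until $y_{i+2}$ has dropped by $3L$. If $y_{i+1}>y_i-L$, let $i+1$ then fire alone until $y_i$ has dropped by $2L$. This takes a bounded number of steps, each of probability at least $e^{-L}/7$, and produces a state with $g,g'\ge L$. Since all $y_j$ tend to $-\infty$, (F3) concludes the proof. ∎

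### A.3 Proof of Lemma 3

For $u>0$, the expected length of $[U_{x+1},U_x]\cap[0,u]$ is $q^{x+1}\mathbb P(U_x\le u)$. Summing over $x$ gives $\sum_xq^x\,\mathbb P(U_x\le u)=u/q$. Since $q^X=(1-q)\sum_xq^x\mathbf 1_{U_x\le J}$,
$$\mathbb E\,q^X=\frac{1-q}q\,\mathbb EJ=\frac1{q+q^2}.$$
Jensen's inequality gives $\eta\,\mathbb EX\ge\log(q+q^2)$.

Since $\sum_i\theta_i=0$, the sum $\sum_iX(\theta_i)$ is an integer, and it is at most $dY$. Also,
$$\mathbb P(Y\ge y)\le\mathbb P(E'_0\le q^yI)\le\frac{q^y}{1-q},\qquad\mathbb P(Y<0)\ge\mathbb P(I<E'_0)=\prod_{m\ge0}\frac1{1+q^m}.$$
Therefore
$$\frac{d\mu}\eta\le\sum_{m\ge1}\mathbb P\Big(Y\ge\frac md\Big)-\mathbb P(Y<0)\le\frac{q^{1/d}}{(1-q^{1/d})(1-q)}-\frac12e^{-q/(1-q)} .$$
The right side tends to $-1/2$ as $\eta\to\infty$. For $d=3$ and $\eta\ge4$ it is less than $0.37-0.49$.

For uniform $p^0$ we have $\mu=\eta\,\mathbb E\lfloor Y\rfloor$. The variable $Y$ has no atoms and is almost surely continuous in $\eta$. It is locally dominated, because $I\ge E_0$, $J\ge E'_0$, and both are integrable and monotone in $q$. So $\mu$ is continuous. ∎

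### A.4 Proof of Lemma 4

Let $\mathcal R(k)$ be the event that:

1. $U_x<V_1$ for $x\ge k$, and $U_x>J$ for $x\le-k$;
2. $U_x\le q^k$ for $x\ge2k$, and $J-V_k\le q^k$;
3. $|U_x-J|>q^k$ for $|x|\le k+1$.

Recall that $U_x$ decreases in $x$, that $\mathbb EU_x=q^{x+1}/(1-q)$, and that $U_x\ge q^{x+1}E_{x+1}$. Since exponential densities are at most 1, condition 1 fails with probability $O(q^k)$ and condition 3 with probability $O(kq^k)$. By Markov's inequality, condition 2 fails with probability $O(q^k)$.

Condition 1 gives the opening run and $-k<X<k+1$. Conditions 2 and 3 give
$$U_X-U_G<J-q^k\le V_k<J<U_{X-1}-U_G .$$
So the depth at clock time $V_k$ is $X$. ∎

### A.5 Proof of Lemma 5

We work on $\mathcal R$ and prove by induction that $G_r\ge2k_r$. As long as this holds, Lemma 4 shows that the leader of round $r$ starts at score $\ell_r$ and fires $G_r-X_r$ times, with $|X_r|<k_r+1$.

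Let $g_j=s_0-s_j$ be the initial gaps. Then
$$G_r=g_{r+1}+O(K)\quad(0\le r\le d-3),\qquad G_{d-2}=g_{d-1}+2G_0+O(K).$$
Tie $r$ starts round $r$ at score $\ell_r$. It loses $2(k_r+G_{r+1}-X_{r+1})$ in rounds $r$ and $r+1$, and gains $k_{r+d-2}$ in round $r+d-2$. It is then the successor in round $r+d-1$. Hence
$$G_{r+d-1}=2G_{r+1}+O(k_r).$$
Since $\sum_rk_r2^{-r/(d-2)}<\infty$, for $L_0$ large we obtain
$$\tfrac L4\,2^{r/(d-2)}\le G_r\le C\,2^{r/(d-2)}\max_jg_j .\tag{4}$$
In particular $G_r\ge2k_r$, which closes the induction.

We now locate all the scores during round $r$, measuring depths from $\ell_r$.

- The higher of the two duelling scores lies between $\ell_r-k_r-1$ and $\max(\ell_r,\ell_{r+1})$.
- Tie $r-1$ starts at depth at least $k_{r-1}-1$, or at least $L$ if $r=0$. It loses 2 at each step of the opening run. During the $O(k_r)$ remaining steps, its depth is at least $2G_r-O(k_r)$.
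- For $2\le j\le d-2$, tie $r+j$ moves by only $O(k_r)$ before it becomes the successor. Its depth is therefore $G_{r+j-1}+O(k_r)$. Such ties exist only when $d\ge4$.

Together with (4), this proves a) and b).

For c), consider first the second term of the cost. In round $r$, tie $r-1$ contributes $O(q^{k_r})+O(k_rq^{2G_r-O(k_r)})$. When $d\ge4$ we have $\max_jg_j\le3L$. Writing $H_r=L2^{r/(d-2)}$, the remaining ties then contribute $O(H_rq^{H_r/8})$ for $L_0$ large. These contributions are summable in $r$, uniformly over prepared states.

For the first term, bound the minimum by $w_{r+1}$ when the leader fires, and by $w_r$ when the successor fires. In the first case, $s_{r+1}$ takes values below $\ell_{r+1}$ spaced by 1. In the second, $s_r$ takes values at most $\ell_r$ spaced by 2. So round $r$ contributes at most $(e^{\eta\ell_r}+e^{\eta\ell_{r+1}})/(1-q)$. In round $\tau-1$, the steps taken while all scores are negative contribute at most $2/(1-q)$. ∎

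### A.6 Proof of Lemma 7

**Step 1: reaching a state whose scores are bounded above.** Let $\Phi=\sum_js_j^+$. Suppose that the highest score $s_i=m$ is large, and put $\beta=\sqrt m$. Run the process until $s_i\le\beta$. Call an active stage *normal* if every tie with score above $\beta$ fires and no tie with score below $-\beta$ does.

Assume that all active stages of the run are normal. Then $i$ fires at each of them, so $s_{i-1}$ drops by at least 1 and $s_{i+1}$ rises by at most 1. Let $N_\pm$ count the firings of $i\pm1$, and let $x_\pm$ be the initial values of $s_{i\pm1}^+$. Then $N_-\le x_-+\beta+1$. Since $s_i=m+N_--2N_+$ stays positive, $N_+\le(m+N_-)/2$.

At most $m+\beta+1$ active stages have $s_{i-1}\ge-\beta$. After them, $s_{i+1}$ rises by 1 at each active stage, so at most $2\beta+1+N_+$ further active stages have $s_{i+1}\ge-\beta$. In particular the run ends. At its end,
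$$s_{i+1}^+\le x_++\beta+1+N_+,\qquad s_{i-1}^+\le x_--N_-+\beta+1 .$$
The new value of $\Phi$ is thus at most $\Phi-m/2+3\beta+2\le0.9\,\Phi$, because $m\ge\Phi/3$ and $m$ is large.

Each of the $O(m)$ stages just counted is abnormal with probability $O(q^\beta)$. At the other active stages, both $s_{i\pm1}$ are below $-\beta$, and abnormality requires $i-1$ or $i+1$ to fire. This has probability $O(w_{i-1}+w_{i+1})$. Along these stages both scores move monotonically by at least 1, so these probabilities sum to $O(q^\beta)$.

The run therefore fails with probability $O(mq^{\sqrt m})$. Iterating, we find $H$ such that $\{\Phi\le H\}$ is reached from any state with probability at least $1/2$.

**Step 2: going down to $h_0$.** Choose an integer $n\ge H-h_0$, and suppose that $\Phi\le H$ and that some $s_i$ exceeds $h_0$. Let $i$ fire alone $n$ times. If now $s_{i+1}>h_0$, let $i+1$ fire alone $n$ times and rename it $i$. In both cases,
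$$h_0<s_i\le h_0+2n,\qquad s_{i+1}\le h_0,\qquad s_{i-1}\le h_0-n .$$
Next let $i$ fire alone until $s_{i+1}>h_0-1$, and then let $i+1$ fire alone $n$ times. All scores are now at most $h_0$.

Throughout, the firing tie has score above $h_0-1$, and all scores are at most $h_0+2n$. So each step has probability bounded below. There are at most $3n$ steps, apart from the run that raises $s_{i+1}$ above $h_0-1$. In that run, $Z/w_i\le1+C(w_{i-1}+w_{i+1})$, and these two weights form geometric sequences with bounded sums. The whole sequence of firings therefore has probability bounded below. ∎
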